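# ROW-PRIVATE DENSEST SUBMATRIX SELECTION: PURE PRIVACY HAS ITS OWN COMPUTATIONAL THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The incremental greedy procedure finds a $k\times k$ block of an $n\times n$ Gaussian matrix whose average is a $\frac{2\sqrt2}{3}$ fraction of the optimum, and extra running time does not help an online algorithm. We ask whether this stays true when each row is a private record. The greedy constant survives at any budget $\varepsilon\gg\log n$ if either unbounded time or approximate privacy is allowed. Our main result is a polynomial-time online mechanism with pure privacy that attains $(1+c/3)/\sqrt2$ at $\varepsilon=k^c$, for $0<c<\frac12$. We show that this curve is optimal among such mechanisms if the moment-matching instances of list-decodable mean estimation are hard. At $c=\frac12$ the value jumps from $\frac{7}{6\sqrt2}$ to $\frac{2\sqrt2}{3}$, and the location and both ends of the jump need only the bipartite planted clique conjecture. Under nondeterministic forms of the conjectures, the barrier at $\sqrt k$ holds for all polynomial-time pure mechanisms, and their best constant for $\log n\ll\varepsilon\le k^{o(1)}$ is exactly $1/\sqrt2$.

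## 1 INTRODUCTION

Let $G$ be an $n\times n$ matrix of independent standard Gaussians. Its best $k\times k$ block has average close to $\eta_{\rm OPT}=2\sqrt{\log n/k}$ (Bhamidi et al., 2017). The incremental greedy procedure (IGP) of Gamarnik & Li (2018) adds rows and columns in turn and reaches $\frac{2\sqrt2}{3}\eta_{\rm OPT}$. Bhamidi et al. (2026) showed that no online algorithm does better, however long it runs.

Anonymous (2027) introduced differential privacy to this problem and recovered the greedy constant when a record is one entry. When a record is a row, they showed that $\varepsilon=\Omega(\log n)$ is necessary. They reached $1/\sqrt2$ at $\varepsilon\gg\log n$ by fixing the columns and selecting only the rows, and left open whether selecting both sides can do better. They also remarked that privacy does not appear to yield a hardness result of its own.

We ask whether, under row privacy, **a fast mechanism needs a larger budget than a slow one**. Under the conjectures stated below, it does when the privacy is pure. The budget needed for the greedy constant then rises from about $\log n$ to about $\sqrt k$.

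Table 1: Best fraction of $\eta_{\rm OPT}$ under row privacy, for $\log n\ll\varepsilon=k^{c+o(1)}$. All mechanisms are unconditional. Upper bounds marked † use Conjecture B, and those marked ‡ use its nondeterministic form.

| mechanisms | $c=0$ | $0<c<\frac12$ | $c>\frac12$ |
|---|---|---|---|
| pure, online, unbounded time | $\frac{2\sqrt2}{3}$ | $\frac{2\sqrt2}{3}$ | $\frac{2\sqrt2}{3}$ |
| approximate, online, efficient | $\frac{2\sqrt2}{3}$ | $\frac{2\sqrt2}{3}$ | $\frac{2\sqrt2}{3}$ |
| pure, online, efficient | $\frac1{\sqrt2}$ † | $\frac{1+c/3}{\sqrt2}$ † | $\frac{2\sqrt2}{3}$ |
| pure, efficient | $\frac1{\sqrt2}$ ‡ | between $\frac{1+c/3}{\sqrt2}$ and $\sqrt{\frac{1+c}2}$ ‡ | at least $\frac{2\sqrt2}{3}$ |

Our primary contribution is the mechanism behind the third row. At budget $k^c$ it selects columns as well as a non-private algorithm choosing among $n^c$ of them. It therefore beats $1/\sqrt2$ in polynomial time for every $c>0$. It drops rows at random and checks the remaining ones with a sum-of-squares certificate that stays valid when further rows are removed.

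Our second contribution is a matching bound. We hide a fraction of about $n^{-c}$ of decoy columns, which look like the best columns except on a small set of rows. An efficient mechanism cannot notice that they are present, and a private one cannot use that small set of rows to avoid them.

Our third contribution removes the online restriction, at the price of assuming hardness against nondeterministic circuits. For subpolynomial budgets this shows that the row-only mechanism of Anonymous (2027) is optimal among all efficient pure mechanisms. The argument does not need the non-private computational threshold to be known.

The hardness results are conditional, and the assumptions differ in standing. Conjecture A is a standard one. Conjecture B is supported by a low-degree lower bound that we prove. The nondeterministic forms are much less studied. All results are asymptotic.

### 1.1 Further related work

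The closest hardness result is that of Georgiev & Hopkins (2022), who derive computational gaps for private estimation from robustness. Their argument needs a very small failure probability. Ours applies to mechanisms that succeed with constant probability on pure noise. The selection lower bounds of Bafna & Ullman (2017) and Steinke & Ullman (2017) are information-theoretic. Our use of group privacy is a packing argument in the style of Hardt & Talwar (2010).

The mechanism descends from propose-test-release (Dwork & Lei, 2009) and from methods that search for stable subsets of the data (Kohli & Laskowski, 2023; Linder et al., 2025). Hopkins et al. (2022) brought sum-of-squares to pure privacy. Lin et al. (2025) and Chen et al. (2026) obtain pure privacy by mixing in a reference distribution, as we do. Certified moment bounds are due to Hopkins & Li (2018) and Kothari et al. (2018).

The reduction uses the Gaussianization of Ma & Wu (2015), and a contraction in the manner of Brennan & Bresler (2020) and Bresler & Jiang (2023).

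### 1.2 Outline

Section 2 gives the model and the conjectures. Section 3 presents the mechanism. Section 4 gives the upper bounds and the phase diagram. The proofs are in Appendices A–D.

## 2 PROBLEM FORMULATION

### 2.1 The problem and the privacy model

We write $L=\log n$, and $\mathrm{Sum}$ and $\mathrm{Ave}$ for the sum and the average of a block. Matrix norms are operator norms. Throughout,
$$L^{\omega(1)}\le k\le n^{o(1)},$$
and "whp" means with probability $1-o(1)$.

A mechanism returns sets $I,J$ of size $k$. It *attains* a fraction $\varphi$ if $\mathrm{Ave}(G_{I,J})\ge(\varphi-o(1))\eta_{\rm OPT}$ whp. It *exceeds* $\varphi$ if, for some $\zeta>0$ and infinitely many $n$, the average is at least $(\varphi+\zeta)\eta_{\rm OPT}$ with probability at least $\zeta$.

**Definition 2.1** (Row privacy). A mechanism $\mathcal A$ is *$(\varepsilon,\delta)$-row-DP* if $\Pr[\mathcal A(G)\in E]\le e^\varepsilon\Pr[\mathcal A(G')\in E]+\delta$ for every event $E$ and all real matrices $G,G'$ that differ in one row. It is *pure*, or *$\varepsilon$-row-DP*, if $\delta=0$.

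An *efficient* mechanism reads $\mathrm{poly}(n)$ bits of each entry and runs in time $\mathrm{poly}(n)$. We treat elementary arithmetic and sampling as exact. Convex programs are solved only approximately, which Lemma A.2 accounts for.

### 2.2 Online mechanisms

**Definition 2.2** (Online). A *schedule* is a fixed sequence of rounds. Each round opens a fresh group of rows or a fresh group of columns, and has a quota. The quotas are uniformly $o(k)$ and total $k$ on each side. An *online* mechanism irrevocably fills each quota from the group just opened, knowing only the entries whose row and column are both open.

This follows Bhamidi et al. (2026), except that the two sides need not alternate and we explicitly require each index to come from the newest group. It includes the IGP and the batched mechanism of Anonymous (2027).

Let $y(i)$ be the number of columns selected before the $i$-th selected row, and $x(j)$ the number of rows selected before the $j$-th selected column.

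**Lemma 2.3** (Schedules, proved in Appendix A). *For every schedule and every $b\in[0,1]$,*
$$\sum_{i\le k}\sqrt{y(i)}+\sum_{j\le k}\sqrt{b\,x(j)}\le(1+b/3)k^{3/2}.$$
*For each fixed $B$, a schedule with $3B$ rounds and quotas at most $k/B+1$ comes within $(O(1/B)+o(1))k^{3/2}$ of this bound.*

Suppose each row gains $\sqrt{2y(i)L}$ on arrival and each column gains $\sqrt{2b\,x(j)L}$. The best schedule then yields the fraction
$$F(b):=\frac{1+b/3}{\sqrt2},\qquad F(0)=\frac1{\sqrt2},\quad F(\tfrac12)=\frac7{6\sqrt2},\quad F(1)=\frac{2\sqrt2}3.$$

### 2.3 Hardness assumptions

A planted distribution is *hard* if every circuit of size $\mathrm{poly}(n)$ distinguishes it from the null with advantage $o(1)$. It is *nondeterministically hard* if there is no infinite sequence of $n$ along which polynomial-size nondeterministic circuits accept the null with probability $1-o(1)$ and the planted distribution with probability $o(1)$.

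**Conjecture A** (Bipartite planted clique). *Fix $0<c<\frac12<\alpha<1$ and $r=\Theta(k)$. The null is an $r\times n$ matrix of fair bits. To plant, choose a uniform set $T$ of $\lceil r^c\rceil$ rows, and independently with probability $n^{-\alpha}$ set each column to $1$ on $T$. This distribution is hard.*

For $n$ polynomial in $k$, this is the circuit form of the conjecture studied by Feldman et al. (2017) and Brennan & Bresler (2020). By diagonalizing over the exponents, that case implies ours whenever $\log n/\log k$ grows slowly enough.

**Definition 2.4** (Planting). A *$(c,\alpha)$-planting* in dimension $r$ consists of $\ell\le\sqrt r$, a number $\mu>0$ with $\ell\mu^2\ge k^c$, and a law $\nu_T$ on $\mathbb R^r$ for each $\ell$-set $T\subseteq[r]$, such that as measures
$$n^{-\alpha}N(\mu\mathbf 1_T,\mathrm{Id})\le\nu_T\le2N(0,\mathrm{Id})+N(\mu\mathbf 1_T,\mathrm{Id}).\tag{1}$$
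The planted matrix has $n$ independent columns of law $\nu_T$, for a uniform $T$. The null is standard Gaussian.

We write $\mathrm H(c,\alpha)$ for the statement that a hard $(c,\alpha)$-planting exists for every $r=\Theta(k)$, and $\mathrm{NH}(c,\alpha)$ for its nondeterministic form. Conjecture A implies $\mathrm H(c,\alpha)$ for $c<\frac12<\alpha$, and likewise for the nondeterministic forms (Lemma D.1).

**Conjecture B** (Moment matching). *$\mathrm H(c,\alpha)$ holds whenever $0<c<\frac12$ and $c<\alpha<1$.*

The candidate is the hard instance for list-decodable mean estimation of Diakonikolas et al. (2018; 2022). Proposition D.2 shows that it fools polynomials of degree $k^{\Omega(1)}$ throughout this range. The range cannot be enlarged to any $\alpha<c$, since Theorems 3.2 and 4.2 would then contradict each other.

Nondeterministic pseudorandomness goes back to Rudich (1997). It is a real additional assumption: for random 3-SAT, short witnesses are known beyond the reach of known algorithms (Feige et al., 2006). We know of no such witnesses here.

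## 3 THE CERTIFIED DROPOUT MECHANISM

### 3.1 Warm-up: row rounds

Rows are cheap to select, because the score of a row depends on one record. Fix a small $\gamma>0$, and suppose that $y\ge1$ columns have been chosen and $\Theta(n)$ rows are opened. Each row reports whether its sum on those columns is at least $(1-\gamma)\sqrt{2yL}$, and the report is flipped with probability $n^{-2}$. The first rows that report yes fill the quota, with arbitrary padding if there are too few. If $y=0$ we take any rows.

This round is $2L$-row-DP. Whp no report is flipped and $n^{\Omega(1)}$ rows qualify. The difficulty lies in the column rounds, where one record affects every score.

### 3.2 The mechanism

Let $U$ be the set of $r=\Theta(k)$ rows already chosen. We select $\kappa=\Theta(k)$ columns from a group of $N=\Theta(n)$.

Fix $\beta>0$ with $\beta+3\gamma<1$, and an integer $\theta\ge1$. Let $g$ clip its argument to $[-\theta,\theta]$ and round it toward zero to a multiple of $1/\theta$. With $\xi\sim N(0,1)$ and $\sigma^2=\mathbb Eg(\xi)^2$, put
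$$\lambda=\sqrt{\frac{2\beta L}{r\sigma^2}},\qquad Y_{ij}=\lambda g(G_{ij})-\log\mathbb Ee^{\lambda g(\xi)},\qquad W=n^{\beta+2\gamma},\qquad\tau=k^{-2}.$$
For $V\subseteq U$, the weights, capped weights and normalizer are
$$w_V(j)=\exp\sum_{i\in V}Y_{ij},\qquad f_V(j)=\min\{w_V(j),W\},\qquad Z(V)=\frac1N\sum_jf_V(j).$$

A test on sets $V$ is *hereditary* if it reads only the rows in $V$ and, on every input, accepts all subsets of an accepted set. We use two hereditary tests, constructed in Appendix B. Let $K$ be a large constant times $L$.

- If $V$ is *certified* and $|V|\ge r-d$, then $Z(V)\le1+2\tau$.
- If $V$ is *admissible* for a tuple $S$ of columns, then
$$\sum_{j\in S}Y_{ij}\le K\ \text{ for all }i\in V,\qquad\prod_{j\in S}\frac{w_V(j)}{f_V(j)}\le e^{K(r-|V|)}.\tag{2}$$

**Algorithm 1** $\mathcal M_{\rm CD}$: one column round, with depth $d$ and dropout rate $\rho\le1/n$

1. With probability $1/n$, fail.
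2. Drop each row of $U$ independently with probability $\rho$. Let $V$ be the remaining set.
3. If $|V|<r-d$ or $V$ is not certified, fail.
4. Make $\kappa$ independent draws. Each gives column $j$ with probability $f_V(j)/((1+2\tau)N)$, and fails with the remaining probability. Let $S$ be the resulting tuple.
5. If $S$ has a repeat or $V$ is not admissible for $S$, fail.
6. Return $S$ with probability $e^{-K(r-|V|)}\prod_{j\in S}w_V(j)/f_V(j)$. Otherwise fail.

On any failure, return a uniform tuple of $\kappa$ distinct columns.

### 3.3 Main result

The first theorem gives three ways to keep the greedy constant.

**Theorem 3.1** (Benchmarks, proved in Appendix B). *An online mechanism attains $\frac{2\sqrt2}3$ in each of the following settings:*

*(a) pure privacy and unbounded time, for any $\varepsilon=\omega(\log n)$;*

*(b) $(\varepsilon,n^{-C})$-row-DP and polynomial time, for any $\varepsilon=\omega(\log n)$ and any fixed $C$;*

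*(c) pure privacy and polynomial time, for any $\varepsilon=\omega(\sqrt{k\log n})$.*

Part (c) is basic composition. The main theorem covers the budgets that are too small for it.

**Theorem 3.2** (Efficient pure mechanism, proved in Appendix B). *Fix $c\in(0,\frac12]$ and let $\varepsilon\ge k^{c-o(1)}$. There is an efficient online mechanism that is $\varepsilon$-row-DP on every real input and attains $(1+c/3)/\sqrt2$.*

### 3.4 Why the exponent becomes a constant

Dropout reduces privacy to a comparison of $V$ with $V\setminus\{i\}$. Heredity keeps this comparison valid down to depth $d$. The uniform fallback absorbs the last level once $(r\rho)^d\le n^{-k}$, so a budget $\varepsilon\approx\log(1/\rho)$ calls for $d\approx k/\varepsilon$, up to logarithms. We must therefore bound $Z(V)$ for far too many sets to enumerate.

Removing $d$ rows typically moves a log-weight by $\lambda\sqrt d\approx\varepsilon^{-1/2}$. With $n$ columns in dimension $k$, moments of order $2q$ can be certified as long as $k^q\le n$. They show that at most a fraction $\varepsilon^{-q}\approx n^{-c}$ of the log-weights move by a constant. Each such column has capped weight at most about $n^\beta$, so the normalizer is stable when $\beta<c$.

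## 4 COMPUTATIONAL BOUNDS AND THE PHASE DIAGRAM

### 4.1 Decoy columns

The key lemma makes no computational assumption. Put $R=3\sqrt{kL}$, which whp bounds the norm of every $k\times k$ block of $G$.

**Lemma 4.1** (Decoys, proved in Appendix C). *Let $r,\kappa\le k$ with $r=\Theta(k)$, and let $\lambda=\Theta(\sqrt{L/k})$. Let $v\in\mathbb R^r$ have sum zero and equal $\lambda$ outside a set of $d=o(k)$ coordinates. Let $X$ have independent columns with a law $\nu$ satisfying*
$$p\,N(v,\mathrm{Id})\le\nu\le2N(0,\mathrm{Id})+N(v,\mathrm{Id}).$$
*If an $\varepsilon$-row-DP mechanism selects a set $S$ of $\kappa$ columns of $X$, then*
$$\Pr\big[\mathrm{Ave}(X_S)\ge\lambda,\ \|X_S\|\le R\big]\le p^{-\kappa}\exp\big(\varepsilon d-\lambda^2r\kappa/2+o(kL)\big).$$

When $\varepsilon d=o(kL)$, this is the union bound for a Gaussian matrix with only $1/p$ columns. The actual number of columns does not appear.

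### 4.2 The upper bounds

In both theorems $0<c_0<c<\frac12$ and $\alpha\in(0,1)$ are fixed, and $\varepsilon\le k^{c_0}$.

**Theorem 4.2** (Online mechanisms, proved in Appendix C). *Under $\mathrm H(c,\alpha)$, no efficient online $\varepsilon$-row-DP mechanism exceeds $(1+\alpha/3)/\sqrt2$.*

**Theorem 4.3** (All mechanisms, proved in Appendix C). *Under $\mathrm{NH}(c,\alpha)$, no efficient $\varepsilon$-row-DP mechanism exceeds $\sqrt{(1+\alpha)/2}$.*

Against an online mechanism, the reduction waits until rows are committed and plants the decoys there. Against a general mechanism it has to guess the rows, which succeeds with probability about $n^{-k}$. Nondeterminism is used to verify a probability this small.

### 4.3 The phase diagram

**Corollary 4.4** (Phase diagram). *Let $\log n\ll\varepsilon=k^{c+o(1)}$ with $0\le c<\frac12$, and consider efficient $\varepsilon$-row-DP mechanisms.*

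*(a) Under Conjecture A, no online mechanism exceeds $\frac7{6\sqrt2}\approx0.825$. Under its nondeterministic form, no mechanism exceeds $\frac{\sqrt3}2\approx0.866$.*

*(b) Under Conjecture B, the best online fraction is exactly $(1+c/3)/\sqrt2$. Under its nondeterministic form, no mechanism exceeds $\sqrt{(1+c)/2}$, and at $c=0$ the best fraction is exactly $1/\sqrt2$.*

*Proof.* Apply Theorems 4.2 and 4.3 with exponents slightly above $c$. Let $\alpha\downarrow\frac12$ for (a) and $\alpha\downarrow c$ for (b). Theorem 3.2 gives the mechanism for $c>0$. For $c=0$, choose the columns arbitrarily and then run row rounds. □

By Theorem 3.2, the online constant in (a) is approached as $c\uparrow\frac12$. Conjecture A alone therefore gives a jump from $0.825$ to $0.943$ at $\varepsilon=k^{1/2+o(1)}$.

When the rows are given in advance, neither the online restriction nor nondeterminism is needed.

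**Corollary 4.5** (Top-$k$ selection, proved in Appendix C). *Consider selecting $k$ columns of a $k\times n$ Gaussian matrix, where the optimal average is $(1+o(1))\sqrt{2L/k}$. For $0<c<\frac12$, an efficient $k^c$-row-DP mechanism attains the fraction $\sqrt c$ of this optimum. No such mechanism exceeds $\sqrt c$ under Conjecture B, or $1/\sqrt2$ under Conjecture A.*

## 5 CONCLUSION

Under our conjectures, pure row privacy at budget $k^c$ with $c<\frac12$ leaves an efficient online mechanism with the power to choose among only $n^c$ columns. More time, a polynomially small $\delta$, or a budget above $\sqrt{k\log n}$ each removes the restriction. We have not determined the constant for general efficient mechanisms when $0<c<\frac12$. It is also open whether Theorem 4.3 holds without nondeterminism, and whether Conjecture B follows from a standard assumption.

## A PRELIMINARY RESULTS

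Implied constants may depend on all fixed parameters.

*Proof of Lemma 2.3.* Scale the numbers of selected rows and columns by $1/k$. This gives a monotone path $(x,y)$ from $(0,0)$ to $(1,1)$. The left side, divided by $k^{3/2}$, equals
$$\int\sqrt y\,dx+\sqrt{bx}\,dy=1+\int\Big(\sqrt{bx}-\frac x{2\sqrt y}\Big)dy\le1+\int_0^1\frac{b\sqrt y}2\,dy=1+\frac b3.$$
Equality holds if the path follows $x=by$ to $(b,1)$ and then moves horizontally. Approximate the first segment by $B$ equal stairs, each a row round followed by a column round. Split the second segment into $B$ row rounds. The Riemann sums have error $O(1/B)$. □

For $b>0$, every column round of this schedule has $r,\kappa=\Theta(k)$.

**Lemma A.1** (Gaussian bounds). *Whp every block of $G$ with at most $k$ rows and $k$ columns has norm at most $R$. For any online mechanism, whp each selected row has sum at most $\sqrt{2yL}$ on the $y$ columns selected before it. The same holds with the sides exchanged, and also if one counts only the indices selected in a prescribed range of earlier rounds.*

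*Proof.* A Gaussian $k\times k$ matrix has norm above $2\sqrt k+u$ with probability at most $e^{-u^2/2}$. Take $u=2.5\sqrt{kL}$ and a union bound over $n^{2k}$ blocks. Given the past, the sum of a newly opened row is $N(0,y)$. Since $\Pr[\xi>\sqrt{2L}]=o(1/n)$, a union bound over all rows gives the second claim. The variants are identical. □

Each entry of the output is counted once, when the later of its row and column arrives. So Lemmas A.1 and 2.3 show that no online mechanism exceeds $F(1)$, in agreement with Bhamidi et al. (2026).

**Lemma A.2** (Exact heredity). *Let $h(V)$ be nondecreasing under inclusion. Suppose that $\hat h(V)$ is computed deterministically from the rows in $V$, with $|\hat h-h|\le\tau/(8r)$. For any $h_0$, one evaluation of $\hat h$ gives a hereditary test that accepts if $h(V)\le h_0$ and rejects if $h(V)>h_0+\tau$.*

*Proof.* Accept when $\hat h(V)\le h_0+\tau(\frac34-\frac{|V|}{2r})$. Both implications are immediate. Removing a row raises $\hat h$ by at most $\tau/(4r)$, and raises the threshold by $\tau/(2r)$. □

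## B PROOFS FOR THE MECHANISMS

For large $n$ we have $|Y_{ij}|\le2\lambda\theta\le1$ on every input.

### B.1 Admissibility

Let $C_0$ be a large constant, and choose $K/L$ large in terms of it. Call $S$ *typical* if $Y_{U,S}$ has row sums at most $K$, column sums at most $(\beta+\gamma)L$, and norm at most $C_0L$.

**Lemma B.1.** *For each $S$ there is an efficient hereditary test that implies (2), and that accepts $U$ if $S$ is typical.*

*Proof.* Complete $Y_{V,S}$ to an $r\times\kappa$ matrix $M$ by adding $u=r-|V|$ rows with entries in $[-1,1]$. Let $h(V)$ be the minimum over completions of
$$(\|M\|-C_0L)_++\Big(\max_j\sum_iM_{ij}-(\beta+\gamma)L\Big)_+.$$
This minimizes a convex Lipschitz function over a box, so it can be approximated efficiently. It is nondecreasing in $V$, since a removed row may be used in the completion. Apply Lemma A.2 with $h_0=0$, and also require the first condition of (2), which is hereditary. This test accepts $U$ when $S$ is typical.

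If $V$ is accepted, some completion has norm at most $C_0L+1$ and column sums at most $(\beta+\gamma)L+1$. Let $b\in\mathbb R^S$ be the sum of its added rows, so that $\|b\|_2^2\le u(C_0L+1)^2$. Using $(t-a)_+\le t^2/(4a)$,
$$\sum_{j\in S}\log\frac{w_V(j)}{f_V(j)}\le\sum_{j\in S}\big(|b_j|-(\gamma L-1)\big)_+\le\frac{u(C_0L+1)^2}{4(\gamma L-1)}\le Ku.\qquad\square$$

### B.2 Privacy

**Lemma B.2.** *$\mathcal M_{\rm CD}$ is $(\varepsilon_0,(r\rho)^d)$-row-DP with $\varepsilon_0=2K+\log(2/\rho)$. It is $\varepsilon_0$-row-DP if $d=r$ or $(r\rho)^d\le n^{-k}$.*

*Proof.* Let $\pi$ be the law of $V$. Let $a_V(S)$ be the probability, given $V$, that steps 3–6 return $S$ without failing. It is zero unless all checks pass, and then it equals
$$e^{-K(r-|V|)}\prod_{j\in S}\frac{w_V(j)}{(1+2\tau)N}.$$
Fix a row $i\in U$. If $i\in V$ and $|V|>r-d$, heredity and (2) give $a_V(S)\le e^{2K}a_{V\setminus i}(S)$. Also $\pi(V)\le\pi(V\setminus i)/\rho$.

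Write $A=\sum_V\pi(V)a_V$. Let $A_0$ be the part of this sum with $i\notin V$, and $A_1$ the part with $i\in V$ and $|V|=r-d$. Then
$$A_0\le A\le(1+e^{2K}/\rho)A_0+A_1.$$
Here $A_0$ does not depend on row $i$. The total mass of $A_1$ is at most $(r\rho)^d$, and it is zero if $d=r$.

Let $u\ge n^{-k}$ be the uniform probability of a tuple. The output probability is $(1-\frac1n)A(S)+\varphi u$, where the failure probability $\varphi$ lies in $[1/n,1]$. So the output laws $P,P'$ on inputs differing in row $i$ satisfy
$$P\le(1-\tfrac1n)(1+e^{2K}/\rho)A_0+u+A_1,\qquad P'\ge(1-\tfrac1n)A_0+u/n.$$
Since $e^{\varepsilon_0}\ge\max\{1+e^{2K}/\rho,\,2n\}$, we get $P\le e^{\varepsilon_0}P'+(A_1-u)_+$. Both claims follow. □

### B.3 Utility

Put $\chi=\mathbb E[\xi g(\xi)]/\sigma$, which tends to $1$ as $\theta\to\infty$.

**Lemma B.3.** *Whp $Z(U)\ge1-\tau$, and $Z(V)\le1+\tau$ for all $V\subseteq U$. If $U$ is certified whp, then whp $\mathcal M_{\rm CD}$ returns $S$ with*
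$$\mathrm{Sum}(G_{U,S})\ge(\chi-o(1))\,\kappa\sqrt{2\beta rL}.\tag{3}$$

*Proof.* Let $Q$ be the law under which entries are independent and each is reweighted by $e^{Y_{ij}}$. Expand in $\lambda\to0$. Under $Q$, the variable $Y_{ij}$ has mean $(1+o(1))\beta L/r$, and $G_{ij}$ has mean $(1+o(1))\lambda\sigma\chi$ and bounded variance.

Consider an $r\times\kappa$ block under $Q$. By Hoeffding's inequality, each row or column sum of $Y$ violates typicality with probability $n^{-\Omega(1)}$. The mean of $Y$ has norm $O(L)$. Its centered part has independent entries of size $O(\lambda)$, so whp its norm is $O(\lambda\sqrt k)$ (Vershynin, 2018, Theorem 4.4.5). Chebyshev's inequality gives (3). Hence the set $\mathcal B$ of blocks that are atypical or violate (3) has $Q(\mathcal B)=o(1)$.

Under the Gaussian law, $\mathbb Ef_V(j)\le1$ and $\mathbb Ef_U(j)\ge Q[w_U(j)\le W]=1-n^{-\Omega(1)}$. Each $f_V(j)$ lies in $[0,W]$ and has variance at most $W$. By Bernstein's inequality, $Z(V)$ deviates from its mean by $\tau/2$ with probability at most $2\exp(-\Omega(N\tau^2/W))=\exp(-n^{\Omega(1)})$. A union bound over the $2^r$ sets proves the first claim.

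Whp step 1 passes, $V=U$, and $U$ is certified. When $Z(U)\ge1-\tau$, step 4 fails with probability at most $3\tau\kappa=o(1)$, and produces a repeat with probability at most $\kappa^2W/N=o(1)$. The probability that $V=U$ and step 4 produces distinct columns with $G_{U,S}\in\mathcal B$ is at most
$$\sum_S\mathbb E\Big[\mathbf 1[G_{U,S}\in\mathcal B]\prod_{j\in S}\frac{w_U(j)}N\Big]\le Q(\mathcal B)=o(1).$$
A typical $S$ passes step 5, and step 6 accepts it with probability one. □

### B.4 The sum-of-squares certificate

**Lemma B.4.** *Let $\beta+3\gamma<c'<\frac12$ and $d=\lceil2k^{1-c'}L\rceil$. There is an efficient hereditary test that accepts $U$ whp, and such that every accepted $V$ with $|V|\ge r-d$ has $Z(V)\le1+2\tau$.*

*Proof.* Put $q=\lfloor(1-\gamma)L/\log k\rfloor$, so that $q\to\infty$ and $k^q=n^{1-\gamma-o(1)}$. Fix an even integer $s\ge6/c'$. Note that $\lambda^2d=k^{-c'+o(1)}$.

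*Step 1: polynomial majorants.* Define
$$E(u)=\sum_{l<s}\frac{u^l}{l!}+u^s,\qquad P_a(t)=e^aE(t-a)+W(t-a)^{2q}.$$
Taylor's theorem gives $E(u)\le e^u+u^s$ for all $u$, and $E(u)\ge e^u$ for $|u|\le1$. Also $E\ge0$, since $E$ dominates an even-degree Taylor polynomial of the exponential. Treating $|t-a|\le1$ and $|t-a|>1$ separately, we get $P_a(t)\ge\min\{e^t,W\}$ for all $a$ and $t$.

*Step 2: the relaxation.* A pseudo-expectation $\tilde{\mathbb E}$ on $\{0,1\}^V$ is a linear functional on functions of degree at most $2q$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le q$. Let $\Lambda$ be the set of the $O(k)$ values that $\log w_U(j)$ can take. It does not depend on the input. Write $|z|=\sum_iz_i$, and let
$$h(V)=\max_{m,\ \tilde{\mathbb E}}\Big\{\frac1N\sum_j\min_{a\in\Lambda}\tilde{\mathbb E}P_a\Big(\sum_{i\in V}z_iY_{ij}\Big)-2^n\sum_{l=1}^{2q}\big|\tilde{\mathbb E}(|z|-m)^l\big|\Big\},\tag{4}$$
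where $m$ ranges over the integers in $[r-d,r]$.

Setting extra coordinates to zero shows that $h$ is nondecreasing. If $|V|\ge r-d$, the point mass at the all-ones vector with $m=|V|$ gives $h(V)\ge Z(V)$.

For fixed $m$, the objective is concave and $2^{\mathrm{poly}(n)}$-Lipschitz in at most $n^2$ variables. In the nonconstant Fourier moments, the feasible set lies in the cube of radius one and contains the unit $\ell_1$ ball. It has a separation oracle given by an eigenvalue computation. The ellipsoid method therefore approximates $h$ deterministically in polynomial time. By Lemma A.2 with $h_0=1+\tau$, it remains to show that $h(U)\le1+\tau$ whp.

*Step 3: passing to expectations.* Let $\bar z=\mathbf 1-z$, and let $Y_j\in\mathbb R^U$ be column $j$. Choosing $a=\log w_U(j)$ bounds the first term of (4) by $\tilde{\mathbb E}[H_1+WH_2]$, where
$$H_1=\frac1N\sum_jw_U(j)E(-\langle\bar z,Y_j\rangle),\qquad H_2=\frac1N\sum_j\langle\bar z,Y_j\rangle^{2q}.$$
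Let $\bar H_1,\bar H_2$ be the expectations of these polynomials over $G$.

As a multilinear polynomial in $\bar z$, $H_1$ has $k^{O(1)}$ coefficients. Each is an average of $N$ independent terms with second moment $O(\mathbb Ew_U(j)^2)=n^{2\beta+o(1)}$. Since $\beta<\frac12$, whp their total absolute deviation from their means is $o(\tau)$. Monomials in $\bar z$ of degree at most $q$ are idempotent, so their pseudo-expectations lie in $[0,1]$. Hence $\tilde{\mathbb E}H_1\le\tilde{\mathbb E}\bar H_1+o(\tau)$ for all $\tilde{\mathbb E}$ at once.

For $H_2$, put $v_j=(Y_j/\lambda)^{\otimes q}$ and $\Sigma=\mathbb Ev_jv_j^\top$. The vectors $(\Sigma+\mathrm{Id})^{-1/2}v_j$ have second-moment matrix at most $\mathrm{Id}$, and squared norm at most $M:=(4\theta^2k)^q=n^{1-\gamma+o(1)}$. The matrix Chernoff bound (Tropp, 2012) gives
$$\frac1N\sum_jv_jv_j^\top\preceq6(\Sigma+\mathrm{Id})$$
except with probability $r^q2^{-6N/M}=o(1)$. On this event, $6(\bar H_2+\lambda^{2q}|\bar z|^q)-H_2$ is a sum of squares of polynomials of degree at most $q$ on the cube.

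So whp the first term of (4) is at most $\tilde{\mathbb E}H+o(\tau)$, where
$$H=\bar H_1+6W(\bar H_2+\lambda^{2q}|\bar z|^q).$$

*Step 4: symmetry.* The function $H$ is symmetric and has degree at most $2q$, so on the cube it equals $\sum_{l\le2q}b_l(|z|-m)^l$ for some coefficients $b_l$. Its values are at most $n^{O(1)}$. Lagrange interpolation at $2q+1$ consecutive integers then gives $|b_l|\le n^{O(1)}\le2^n$. The penalty in (4) therefore dominates all terms with $l\ge1$, and the objective is at most $b_0+o(\tau)$.

The number $b_0$ is the value of $H$ at a point with $|\bar z|=r-m\le d$. There $u=-\langle\bar z,Y_j\rangle$ is a sum of at most $d$ independent terms of size $O(\lambda)$ and mean $O(\lambda^2)$, under both the Gaussian law and $Q$. Since $\lambda^2d\le\lambda\sqrt d$, Hoeffding's inequality bounds its moment of order $2l$ by $(Cl\lambda^2d)^l$. Using $\mathbb E[w_U(j)e^u]=1$, we get
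$$\bar H_1\le1+\mathbb E_Qu^s\le1+k^{-3+o(1)}.$$
Since $q\le L=k^{o(1)}$, the rest of $H$ is at most
$$12W(Cq\lambda^2d)^q=n^{\beta+2\gamma-c'(1-\gamma)+o(1)}=n^{-\Omega(1)}.$$
Thus $h(U)\le1+o(\tau)$ whp. □

### B.5 Proofs of Theorems 3.1 and 3.2

Use the schedule of Lemma 2.3 with $b=\beta$, groups of size $\lfloor n/2B\rfloor$, and the row rounds of Section 3.1. The entries used in a round are fresh Gaussians given the past. If every column round satisfies (3), the value whp comes arbitrarily close to $F(\beta)\eta_{\rm OPT}$ for large $B,\theta$ and small $\gamma$. The privacy parameters of the $3B$ rounds add.

*Theorem 3.2.* Take $\beta+3\gamma<c'<c$, the certificate of Lemma B.4, and $\rho=\exp(-k^{c'})$. Then $(r\rho)^d\le\exp(-dk^{c'}/2)\le n^{-k}$. By Lemma B.2 the whole mechanism is pure, with budget $O(k^{c'})\le\varepsilon$. Lemma B.3 gives (3), and $\beta$ may be arbitrarily close to $c$.

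*Theorem 3.1(a) and (b).* Let $\beta$ be close to $1$ and $\rho=1/n$. Certify $V$ if $Z(V')\le1+\tau$ for every $V'\subseteq V$ with $|V'|\ge r-d$. This test is hereditary, and it accepts $U$ whp by Lemma B.3. The total budget is $O(L)$. For (a), take $d=r$. For (b), take $d=\lceil C\rceil+1$. Then only $k^{O(1)}$ sets are examined, and $\delta\le B(k/n)^d\le n^{-C}$.

*Theorem 3.1(c).* Draw $\kappa$ columns independently with probabilities proportional to $f_U(j)$, and replace repeats by the first unused columns. Changing a row moves each $\log f_U(j)$ by at most $2\lambda\theta$, so the total budget is $O(k\lambda+L)=O(\sqrt{kL})$. The proof of (3) applies, with an extra factor $(1-\tau)^{-\kappa}\le2$ in the change of measure.

In every case the exponent of the running time, where it is claimed to be polynomial, does not depend on the accuracy. Letting the fixed parameters approach their limits slowly enough with $n$ makes the quotas $o(k)$ and the loss $o(1)$. □

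## C PROOFS OF THE UPPER BOUNDS

### C.1 Proof of Lemma 4.1

Let $D$ be the exceptional set of coordinates, $V$ its complement, and $t=\|v\|_2$. Since $v$ sums to zero,
$$t^2\ge\lambda^2(r-d)^2/d=\Omega(kL/d).$$
Call a column $x$ *regular* if $\langle v,x\rangle\le t^2/2$, and write $s(x)=\sum_{i\in V}x_i$.

*Columns that look good on $V$ are rarely regular.* Let $\phi$ denote the standard Gaussian density. At a regular point the density of $N(v,\mathrm{Id})$ is at most $\phi(x)$, so that of $\nu$ is at most $3\phi(x)$. The marginal density of $x_V$ is at least $p\,\phi(x_V)\exp(\lambda s(x)-\lambda^2r/2)$. Therefore
$$\Pr[x\text{ is regular}\mid x_V]\le\frac3p\exp\big(\lambda^2r/2-\lambda s(x)\big).\tag{5}$$

*A successful output is mostly regular.* Suppose $\mathrm{Ave}(X_S)\ge\lambda$ and $\|X_S\|\le R$. Then $\sum_{j\in S}\langle v,X_j\rangle^2\le R^2t^2$, so at most $4R^2/t^2=O(d)$ columns of $S$ are irregular. Every $a\times b$ block of $X_S$ has sum at most $R\sqrt{ab}$. Deleting the rows in $D$ and the irregular columns thus loses at most $O(R\sqrt{dk})$. Since $\lambda R\sqrt{dk}=o(kL)$, the set $S'$ of regular columns in $S$ satisfies
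$$\lambda\sum_{j\in S'}s(X_j)\ge\lambda^2r\kappa-o(kL).\tag{6}$$

*Privacy.* Run the mechanism on $X$ with the rows in $D$ set to zero, but still judge its output on $X$. By group privacy, this lowers the success probability by a factor of at most $e^{\varepsilon d}$.

Now condition on the rows in $V$ and on the mechanism's coins. This fixes $S$ and all $s(X_j)$, and the columns remain independent with the conditional law used in (5). Each $S'\subseteq S$ that satisfies (6) is entirely regular with probability at most
$$(3/p)^\kappa\exp\big(-\lambda^2r\kappa/2+o(kL)\big).$$
A union bound over the $2^\kappa$ subsets completes the proof. □

### C.2 From a planting to decoys

**Lemma C.1.** *Take a $(c,\alpha)$-planting with $c<\frac12$ and $r=\Theta(k)$, and let $\lambda=\Theta(\sqrt{L/k})$. There is an efficient randomized map on $\mathbb R^r$ that preserves $N(0,\mathrm{Id})$ and sends each $\nu_T$ to a law as in Lemma 4.1, with $p=n^{-\alpha}$ and $d\le k^{1-c+o(1)}$.*

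*Proof.* Put $m=\lceil(\lambda rL/(\mu\ell))^2\rceil$, and let $A$ be a sum of $m$ independent uniform cyclic shift matrices. Then $A$ is circulant and $A\mathbf 1=m\mathbf 1$. Each other eigenvalue is a sum of $m$ independent mean-zero complex numbers of modulus one. By Hoeffding's inequality we can fix $A$ so that all of them have modulus at most $L\sqrt m$. Hence
$$C=\frac\lambda{\mu\ell}\Big(\mathbf 1\mathbf 1^\top-\frac rmA\Big)\qquad\text{satisfies}\qquad\|C\|\le\frac{\lambda rL}{\mu\ell\sqrt m}\le1.$$

Map $x$ to $Cx$ plus independent $N(0,\mathrm{Id}-CC^\top)$ noise. This preserves $N(0,\mathrm{Id})$ and sends $N(\mu\mathbf 1_T,\mathrm{Id})$ to $N(v,\mathrm{Id})$, where
$$v=\lambda\mathbf 1-\frac{\lambda r}{\ell m}A\mathbf 1_T.$$
The vector $v$ sums to zero. It equals $\lambda$ outside at most $\ell m\le\ell+\lambda^2r^2L^2/(\ell\mu^2)\le k^{1-c+o(1)}$ coordinates. A randomized map preserves the inequalities (1). □

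Under the hypotheses of Section 4.2, it follows that $\varepsilon d=o(k)$.

### C.3 Proofs of Theorem 4.2 and Corollary 4.5

Fix $\alpha'\in(\alpha,1)$ and a large $B$. Since the quotas are $o(k)$, the schedule can be cut into at most $2B+1$ consecutive phases, each of total quota at most $2k/B$. For a given phase, let $U$ be the set of $r$ rows selected before it, and $S$ the set of $\kappa$ columns selected during it.

*Claim.* If $r\ge k/B$ and $\kappa\ge k/B^2$, then whp $\mathrm{Ave}(G_{U,S})<\lambda:=\sqrt{2\alpha'L/r}$.

To prove this, we build a test for the planting in dimension $r$. It simulates the mechanism on Gaussian entries until the phase begins, which determines $U$. It applies Lemma C.1 to the columns of the challenge, and uses them as the entries in the rows $U$ and the columns opened during the phase. All other entries are fresh Gaussians. It finishes the phase, and accepts if $\mathrm{Ave}(G_{U,S})\ge\lambda$ and $\|G_{U,S}\|\le R$.

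Under the null the simulation is exact, and the norm condition holds whp by Lemma A.1.

Under the planted law, fix $T$ and a possible value $U_0$ of $U$. Both $S$ and the event $U=U_0$ are functions of the mechanism's output. The probability of that event does not depend on the inserted entries, because they are opened later. So, conditionally on $U=U_0$, the map from the inserted matrix to $S$ is $\varepsilon$-row-DP. By Lemma 4.1 the test accepts with probability at most
$$n^{(\alpha-\alpha')\kappa}e^{o(kL)}=o(1).$$
By $\mathrm H(c,\alpha)$, it also accepts with probability $o(1)$ under the null. This proves the claim.

We bound the remaining gains by Lemma A.1. The $i$-th row gains at most $\sqrt{2y(i)L}$. A column gains at most $\sqrt{4kL/B}$ on the rows selected earlier in its own phase. The columns of phases excluded from the claim gain $O(B^{-1/2}k^{3/2}\sqrt L)$ in total. Since $r\le x(j)$ for each column of a phase, whp
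$$\mathrm{Sum}(G_{I,J})\le\sqrt{2L}\Big(\sum_i\sqrt{y(i)}+\sum_j\sqrt{\alpha'x(j)}+O(B^{-1/2})k^{3/2}\Big).$$
Apply Lemma 2.3, then let $B\to\infty$ and $\alpha'\downarrow\alpha$. This proves Theorem 4.2.

The claim used the online property only to fix $U$ before the columns are read. In Corollary 4.5 the rows are given, so the claim applies to every efficient private mechanism, with $r=\kappa=k$. It bounds the fraction by $\sqrt\alpha$. Let $\alpha\downarrow c$ under Conjecture B, or $\alpha\downarrow\frac12$ under Conjecture A. The matching mechanism is one round of $\mathcal M_{\rm CD}$ with $\beta\uparrow c$. □

### C.4 Proof of Theorem 4.3

We use the set lower bound protocol of Goldwasser & Sipser (1986), in its standard nonuniform form. Given a randomized polynomial-size circuit and a number $a>0$, there is a polynomial-size nondeterministic circuit that accepts every input whose acceptance probability is at least $a/2$, and rejects every input whose acceptance probability is at most $a/4$.

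Suppose a mechanism exceeds $\sqrt{(1+\alpha)/2}$. Then for some $\alpha'>\alpha$ and $\zeta>0$, and infinitely many $n$, its average is at least $\lambda:=\sqrt{2(1+\alpha')L/k}$ with probability at least $\zeta$. By Lemma A.1 and averaging, there is a row set $I_0$ for which the event
$$\mathcal E=\{I=I_0,\ \mathrm{Ave}(G_{I,J})\ge\lambda,\ \|G_{I,J}\|\le R\}$$
has probability $a\ge\frac\zeta2n^{-k}$.

*The test.* Given a $k\times n$ challenge $X=X^{(1)}$, draw Gaussian matrices $X^{(2)},\dots,X^{(m)}$ of the same shape, where $m=k^2$. For each $j$ independently, take column $j$ from a uniformly chosen one of the $m$ matrices, and apply Lemma C.1 to it. Place the result in the rows $I_0$ and fill the other rows with Gaussians. Run the mechanism and accept on $\mathcal E$. Let $a(X)$ be the acceptance probability.

*The null.* Here $\mathbb Ea(X)=a$. Conditioned on acceptance, the joint law of the $m$ matrices has relative entropy at most $\log(1/a)$ with respect to their original product law. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. By symmetry, that of $X^{(1)}$ is at most $\log(1/a)/m=O(L/k)=o(1)$.

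The conditional density of $X^{(1)}$ is $a(X)/a$. Pinsker's inequality gives $\mathbb E|a(X)/a-1|=o(1)$, so $a(X)\ge a/2$ whp.

*The planted law.* Given $T$, the inserted columns are independent and satisfy the hypothesis of Lemma 4.1 with $p=n^{-\alpha}/m$. The map from the inserted matrix to $J$ is $\varepsilon$-row-DP. Taking $r=\kappa=k$, we get
$$\mathbb Ea(X)\le n^{\alpha k-(1+\alpha')k+o(k)}=o(a).$$
By Markov's inequality, $a(X)\le a/4$ whp.

The nondeterministic circuit therefore accepts the null whp and rejects the planted law whp. This contradicts $\mathrm{NH}(c,\alpha)$. □

## D THE TWO CONJECTURES

**Lemma D.1.** *Conjecture A implies $\mathrm H(c,\alpha)$ for $c<\frac12<\alpha$. Its nondeterministic form implies $\mathrm{NH}(c,\alpha)$.*

*Proof.* Use the conjecture with an exponent $c'\in(c,\frac12)$, so that $\ell=\lceil r^{c'}\rceil$. Put $\mu=1/L$, which gives $\ell\mu^2\ge k^c$. Replace each $1$ by a draw from $N(\mu,1)$, and each $0$ by a draw with density proportional to $(2\phi(x)-\phi(x-\mu))_+$.

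The discarded negative part is supported on $x>L\log2$ and has mass $e^{-\Omega(L^2)}$. Up to total variation $o(1)$, the null therefore becomes Gaussian and the planted columns have law
$$(1-n^{-\alpha})N(0,\mathrm{Id})+n^{-\alpha}N(\mu\mathbf 1_T,\mathrm{Id}).$$
This law satisfies (1). Compose a distinguisher of either kind with this map, and fix the coins of the map to minimize the sum of the two errors. □

**Proposition D.2** (Evidence for Conjecture B). *Let $0<c<\frac12$, $c<\alpha<1$ and $r=\Theta(k)$. There are $\eta>0$ and a $(c,\alpha)$-planting such that, uniformly over polynomials $f$ of degree at most $k^\eta$,*
$$|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|\le o(1)\sqrt{\mathrm{Var}_{\rm null}f}.$$

*Proof.* The construction follows Diakonikolas et al. (2018). Fix $\alpha'\in(c,\alpha)$, and put
$$p=n^{-\alpha},\qquad t=k^{c/2},\qquad\ell=\lfloor\sqrt r\rfloor,\qquad\mu=t/\sqrt\ell,\qquad q=\lfloor\alpha'L/\log t\rfloor.$$

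Let $P$ be a univariate polynomial of degree at most $q$. Its Hermite expansion gives $|\mathbb EP(\xi+t)|\le\sqrt e\,t^q\|P\|_2$. Gaussian hypercontractivity gives $\|P\|_2\le3^q\|P\|_1$. Since $p\sqrt e(3t)^q\le1$, the Hahn–Banach theorem gives a function $b$ with $|b|\le1$ and
$$\mathbb E[b(\xi)P(\xi)]=-p\,\mathbb EP(\xi+t)\qquad\text{for all such }P.$$
Thus $(1+b(x))\phi(x)+p\phi(x-t)$ is a probability density that matches the first $q$ Gaussian moments. Let $\nu_T$ have this law along $\mathbf 1_T/\sqrt\ell$, and an independent standard Gaussian law on the orthogonal complement. Then (1) holds.

The normalized Hermite coefficients $a_j$ of this density vanish for $1\le j\le q$. For $j>q$ they satisfy $|a_j|\le1+pt^j\le2t^{j-q}$. Put $\Delta=k^\eta$ and $\omega=|T\cap T'|/\ell$ for independent $T,T'$. By Parseval's identity, the largest squared ratio of the mean difference to the null standard deviation is
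$$\sum_{0<j_1+\dots+j_n\le\Delta}\mathbb E\big[\omega^{j_1+\dots+j_n}\big]\prod_{i\le n}a_{j_i}^2.$$

The factorial moments of $|T\cap T'|$ are at most $1$, so $\mathbb E\omega^m\le(m/\ell)^m\le(\Delta/\ell)^m$ for $m\le\Delta$. The sum is therefore at most
$$\Big(1+\sum_{j>q}4t^{2(j-q)}(\Delta/\ell)^j\Big)^n-1.$$
Choose $\eta$ with $c+\eta<\frac12$ and $(1-2\eta)\alpha'>c$. The inner sum is then at most $(\Delta/\ell)^q=n^{-(1-2\eta)\alpha'/c+o(1)}=o(1/n)$, which proves the claim. □
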